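# Score Transformation with Optimal Finite-Sample Guarantees for Fair Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the post-processing of probabilistic scores under mean score parity (MSP) and generalized equalized odds (GEO), with cross-entropy as the loss. For the FairScoreTransformer method, Wei, Natesan Ramamurthy, and Calmon proved a fairness bound that diverges as the tolerance vanishes, and optimality only in the limit. We give finite-sample bounds on both fairness and cross-entropy that hold uniformly in the tolerance, and we remove their strong convexity and total variation assumptions. Under MSP, the excess loss $\kappa$ of the base classifier passes through the transformation with coefficient one. Under GEO with $K$ groups, $n$ samples, and group-label probabilities at least $\eta$, the minimax error of post-processing at confidence $1-\delta$ is of order
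$$\sqrt{\frac{\log(K/\delta)}{n\eta}}+\min\left\{\frac{\kappa}{\eta^2},\sqrt{\frac{\kappa}{\eta}}\right\}.$$
This rate is attained by running isotonic regression before the transformation. For methods that do not use labels, the minimum must be replaced by $\sqrt{\kappa/\eta}$, and the plug-in method is optimal among them.

**Keywords:** algorithmic fairness, probabilistic classification, post-processing, isotonic regression, minimax rates

## 1 Introduction

Many classifiers report a predicted probability, or *score*, and leave the decision to someone else. Group fairness is then naturally imposed on the scores. Post-processing is an attractive way to do so because the model that produced them need not be retrained.

Wei, Natesan Ramamurthy, and Calmon (2021) found the score that minimizes cross-entropy under linear fairness constraints and proposed a plug-in estimate of it, FairScoreTransformer (FST). Their Section 5 treats MSP and GEO with a known protected attribute and proves three theorems. Two of them bound the constraint violation and the dual suboptimality, both with a factor $1/\epsilon$, where $\epsilon$ is the fairness tolerance. The third shows that the cross-entropy converges to its optimal value. It has no rate, and it assumes a form of strong convexity and convergence of score distributions in total variation. The authors leave open whether strong convexity is needed.

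We strengthen all three theorems and determine the best possible guarantee under GEO. Let $r$ be the true conditional probability, $\hat r$ the base score, and $\kappa$ its excess cross-entropy. Let $\eta$ be a lower bound on the probabilities of the $K$ groups (MSP) or the group-label pairs (GEO), and put
$$\Delta=\sqrt{\frac{\log(K/\delta)}{n\eta}},\qquad \Gamma=\min\left\{\frac{\kappa}{\eta^2},\sqrt{\frac\kappa\eta}\right\}.\tag{1}$$
Our contributions, compared with the earlier bounds in Table 1, are as follows.

1. The optimal Lagrange multipliers have $\ell_1$ norm at most $2$, and this constant is sharp (Proposition 1). The earlier bound was $(\log2)/\epsilon$.
2. Plug-in FST has fairness and optimality rates that do not involve $\epsilon$ (Theorem 3).
3. After an isotonic regression step, GEO holds up to $O(\Delta)$ however poor $\hat r$ is. The excess cross-entropy is $O(\Delta+\Gamma)$, which for fixed $\eta$ is second order in $\hat r-r$ (Theorem 4).
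4. Both GEO rates are optimal up to absolute constants, jointly in $n,K,\eta,\delta,\kappa$, for every $\epsilon\le1/32$. The plug-in rate is optimal among methods without labels, and the isotonic rate among all methods (Theorem 5).

| | Excess unfairness | Excess cross-entropy |
|---|---|---|
| Wei et al., MSP | $O\big(\frac1{\epsilon\eta^2}\sqrt{\frac{\log K}{n}}+\frac1\eta\sqrt{\frac{\log(K/\delta)}n}\big)$ | no rate |
| Wei et al., GEO | the same, plus $O(\mathbb E\lvert\hat r-r\rvert/\eta)$ | no rate |
| Plug-in FST, MSP | $O(\Delta)$ | $\kappa+O(\Delta)$ |
| Plug-in FST, GEO | $O(\Delta+\sqrt{\kappa/\eta})$ | $O(\Delta+\sqrt{\kappa/\eta})$ |
| Isotonic FST, GEO | $O(\Delta)$ | $O(\Delta+\Gamma)$ |

*Table 1: Guarantees when $\Delta$ and $\kappa/\eta$ are below an absolute constant. The first two rows omit terms due to estimating group probabilities.*

Section 2 states the problem and Section 3 derives properties of its solution. Section 4 describes the procedures, Section 5 gives their guarantees, and Section 6 concludes. Deferred proofs are in Appendix A.

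### 1.1 Related Work

Alghamdi et al. (2022) extend FST to several classes and to $f$-divergences. Under smoothness and strict feasibility, they obtain an $O(n^{-1/2})$ bound on the dual objective for projecting the base classifier. Nabi et al. (2024) study the asymptotic behavior of plug-in estimates of constrained risk minimizers, including cross-entropy minimizers. Our bounds are non-asymptotic, and they compare with the best fair score for the true distribution.

More is known for binary decisions. Woodworth et al. (2017) give finite-sample guarantees for the equalized odds correction of Hardt et al. (2016). Our proof of Proposition 1 adapts the geometry of that correction to log loss. Zeng et al. (2024) find minimax rates under demographic parity. Closest to us, Hou and Zhang (2024) obtain distribution-free fairness, and minimax rates up to logarithms for equal opportunity with two groups. They also observe that the multiplier in their problem stays bounded when the attribute is known, and can be of order $1/\epsilon$ otherwise. We treat an unbounded loss and any number of groups, assume only an average bound on the error of the base score, and lose no logarithmic factors.

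Calibrating a score before solving a constrained problem is an idea of Hu et al. (2023) and Globus-Harris et al. (2023). Xian and Zhao (2024) bound unfairness by a multicalibration error and use isotonic regression in their experiments. Their risk bound is first order in the error of the base predictors and deteriorates for small tolerances. Theorem 4 has neither limitation.

We also use two classical facts. Isotonic regression is optimal for all proper losses at once (Barlow et al., 1972; Brümmer and du Preez, 2013). The case $\beta=0$ of Lemma 2(b) is a Lagrangian form of the four-point property of Csiszár and Tusnády (1984). Our minimax formulation, in which a black-box estimate of prescribed accuracy is given, is in the spirit of Balakrishnan et al. (2023).

## 2 Problem Formulation

Let $(X,Y)\sim P$ with $Y\in\{0,1\}$. The features $X$ include a protected attribute $A$ taking $K\ge2$ values. A score is a measurable function $q$ of $X$ with values in $[0,1]$, and $r(x)=P(Y=1\mid X=x)$. We write $Qf$ for the expectation of $f$ under a law $Q$.

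### 2.1 Utility and Fairness Measures

Let $H(u,t)=-u\log t-(1-u)\log(1-t)$ and $D(u\Vert t)=H(u,t)-H(u,u)$. The risk of a score is $R(q)=\mathbb E\,H(Y,q(X))$.

To treat both criteria together, we partition the sample space into *cells* $c$ with probabilities $p_c>0$, and give each cell a *parent* event $\bar c$.

- For MSP, the cells are $\{A=a\}$ and the parent is the whole space.
- For GEO, the cells are $\{A=a,Y=y\}$ and the parent is $\{Y=y\}$.

Define
$$F_c(q)=\mathbb E[q\mid c]-\mathbb E[q\mid\bar c],\qquad V(q)=\max_c|F_c(q)|.$$

### 2.2 Optimization Problem

For $\epsilon\ge0$, the optimal value and the dual objective are
$$\mathrm{OPT}(\epsilon)=\inf\{R(q):V(q)\le\epsilon\},\qquad J(\lambda)=\epsilon\|\lambda\|_1-\min_q\{R(q)+\lambda^TF(q)\}.$$
We recall the solution from Wei et al. (2021, Section 3). Put
$$\nu_c=\frac{\lambda_c}{p_c}-\frac1{P(\bar c)}\sum_{c'\subset\bar c}\lambda_{c'},\tag{2}$$
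and for MSP write $\nu_{a,0}=\nu_{a,1}=\nu_a$. Let
$$\mu_a(u)=(1-u)\nu_{a,0}+u\nu_{a,1},\qquad \ell_a(u,t)=H(u,t)+\mu_a(u)t.$$
Then $R(q)+\lambda^TF(q)=\mathbb E\,\ell_A(Y,q)=\mathbb E\,\ell_A(r,q)$. The unique minimizer of $\ell_a(u,\cdot)$ on $[0,1]$ is
$$\tau_a(u)=\frac{1+\mu-\sqrt{(1+\mu)^2-4u\mu}}{2\mu},\qquad\mu=\mu_a(u),\tag{3}$$
with $\tau_a(u)=u$ if $\mu=0$. Hence $q_\lambda=\tau_A(r)$ attains the minimum in $J$. That minimum is differentiable in $\lambda$ with gradient $F(q_\lambda)$. For a minimizer $\lambda$ of $J$, the first-order condition and weak duality therefore give
$$V(q_\lambda)\le\epsilon,\qquad\lambda^TF(q_\lambda)=\epsilon\|\lambda\|_1,\qquad R(q_\lambda)=\mathrm{OPT}(\epsilon)=-J(\lambda).\tag{4}$$
A minimizer exists when $\epsilon>0$, because the score $q=1/2$ shows that $J(\lambda)\ge\epsilon\|\lambda\|_1-\log2$.

## 3 Properties of the Optimal Fairness-Constrained Score

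The first property removes the tolerance from all of our bounds. It holds for every law with positive cell probabilities, including empirical ones.

**Proposition 1.** *Under MSP or GEO, $\mathrm{OPT}$ is $2$-Lipschitz on $[0,\infty)$. If $\epsilon>0$, every minimizer of $J$ satisfies $\|\lambda\|_1\le2$. If $\epsilon=0$, some minimizer does. The constant $2$ cannot be lowered for either criterion.*

The second describes how transformation (3) responds to its input. We fix a group and drop the subscript $a$.

**Lemma 2.** *Let $\nu_0,\nu_1$ be real numbers and $\beta=\nu_1-\nu_0$.*

*(a) The map $\tau$ is nondecreasing or nonincreasing on $[0,1]$.*

*(b) For all $u,u'\in[0,1]$,*
$$\ell(u,\tau(u'))-\ell(u,\tau(u))\le\min\Big\{(1+|\beta|/4)^2D(u\Vert u'),\ D(u\Vert u')+|\beta||u-u'|\Big\}.$$

*(c) For $0<u<1$, we have $\frac u{\tau(u)}+\frac{1-u}{1-\tau(u)}\le2+|\mu(u)|$.*

Under MSP we have $\beta=0$, so errors in the input are not amplified. Under GEO, $\beta$ can be of order $1/\eta$, and the two bounds in (b) produce the two terms of $\Gamma$.

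## 4 Proposed Procedures

We are given a base score $\hat r$ and a sample of size $n$ with empirical law $P_n$. Both procedures have three steps.

1. **Choose an input score $s$.** *Plug-in FST* takes $s=\hat r$ and uses no labels. *Isotonic FST* takes $s=h_A(\hat r)$, where $h_a:[0,1]\to[0,1]$ is any nondecreasing function minimizing $\sum_{i:A_i=a}(Y_i-h_a(\hat r(X_i)))^2$.
2. **Fit.** Let $\hat P$ be the law under which $X$ is uniform on the sample and $Y\mid X\sim\mathrm{Bernoulli}(s(X))$. Let $\hat\lambda$ minimize the dual objective of $\hat P$, with $\|\hat\lambda\|_1\le2$.
3. **Transform.** Compute $\tau_a$ from $\hat\lambda$ and $\hat P$ by (2) and (3), and let $q_0=\tau_A(s)$. Plug-in FST returns $\hat q=q_0$. Isotonic FST returns $q_0$ clipped to $[\Delta,1-\Delta]$.

If a cell has probability zero under $\hat P$, we return $\hat q=1/2$ and $\hat\lambda=0$.

Plug-in FST is the procedure of Wei et al. with a particular estimate of the cell probabilities. We take them from $\hat P$, whereas their analysis takes them from a separate sample. Our choice keeps constant scores exactly feasible in the fitted problem. Their ADMM algorithm applies to step 2, and isotonic regression adds $O(n\log n)$ time.

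## 5 Finite-Sample Guarantees and Lower Bounds

### 5.1 Assumptions

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1.** The sample is i.i.d. from $P$ and independent of $\hat r$. We condition on $\hat r$.

**Assumption 2.** Every cell has $p_c\ge\eta>0$.

**Assumption 3.** We have $0<\delta\le1/2$ and $\Delta\le c_0$, for a sufficiently small absolute constant $c_0$.

The quality of the base score enters through
$$\kappa=\mathbb E\,D(r\Vert\hat r)=R(\hat r)-R(r)\qquad\text{and, for GEO,}\qquad\xi=\max_{a,y}\frac{\mathbb E[\,|r-\hat r|\,\mathbf 1_{A=a}]}{p_{a,y}}.$$
Appendix A.1 shows that
$$\xi\le\min\Big\{\mathbb E|r-\hat r|/\eta,\ \sqrt{2\kappa/\eta}+2\kappa/\eta\Big\}.\tag{5}$$

### 5.2 Results

We bound the excess unfairness $\hat v=(V(\hat q)-\epsilon)_+$ and the population duality gap
$$\mathrm{Gap}=R(\hat q)+J(\hat\lambda).$$
Since $\min J=-\mathrm{OPT}(\epsilon)$ and $R(\hat q)\ge\mathrm{OPT}(\epsilon+\hat v)$, Proposition 1 gives
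$$-2\hat v\le R(\hat q)-\mathrm{OPT}(\epsilon)\le\mathrm{Gap},\qquad J(\hat\lambda)-\min J\le\mathrm{Gap}+2\hat v.\tag{6}$$
These two quantities thus control primal feasibility, primal optimality, and dual optimality together.

**Theorem 3.** *Let Assumptions 1–3 hold and $\epsilon\ge0$. Under MSP, with probability at least $1-\delta$, plug-in FST satisfies*
$$V(\hat q)\le\epsilon+C\Delta,\qquad\mathrm{Gap}\le\kappa+C\Delta.$$
*Under GEO, if $\xi\le1/4$, then with probability at least $1-\delta$ it satisfies*
$$V(\hat q)\le\epsilon+4\xi+C\Delta,\qquad\mathrm{Gap}\le\kappa+32\xi+C\Delta.$$

The next theorem is our main upper bound.

**Theorem 4.** *Let Assumptions 1–3 hold and $\epsilon\ge0$. Under GEO, for every base score $\hat r$, with probability at least $1-\delta$, isotonic FST satisfies*
$$V(\hat q)\le\epsilon+C\Delta,\qquad\mathrm{Gap}\le\min\{9\kappa/\eta^2,\ \kappa+8\xi\}+C\Delta.$$
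*In particular, if $\kappa\le\eta$, then $R(\hat q)\le\mathrm{OPT}(\epsilon)+33\Gamma+C\Delta$.*

For the lower bound, define the error of a score by
$$\mathrm{Err}(q)=\max\{V(q)-\epsilon,\ R(q)-\mathrm{OPT}(\epsilon)\}.$$
A *procedure* maps $\hat r$ and the sample to a score. It may be randomized, may use all of $X$, and may know all the parameters below.

**Theorem 5.** *Consider GEO with $K\ge2$, $0<\eta\le1/(2K)$, $0\le\kappa\le\eta$, $0\le\epsilon\le1/32$, $0<\delta\le1/10$, and $\Delta\le1$. For every procedure there is a pair $(P,\hat r)$, with all $p_{a,y}\ge\eta$ and $\mathbb E\,D(r\Vert\hat r)\le\kappa$, such that*
$$\Pr\Big(\mathrm{Err}(\hat q)>\max\{\Delta/52,\ \Gamma/1600\}\Big)>\delta.$$
*If the procedure does not use the labels in the sample, then $\Gamma/1600$ can be replaced by $\sqrt{\kappa/\eta}/1000$.*

### 5.3 Discussion and Implications

1. **Fewer assumptions.** Theorem 3 and (6) give convergence of the cross-entropy whenever $\kappa\to0$ and $n\to\infty$, even for $\epsilon=0$. Strong convexity is not needed. Neither is convergence in total variation, which fails if $\hat r$ has finite range, as a tree ensemble does, while $r(X)$ has no atoms.
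2. **Exact feasibility.** If $\epsilon\ge C\Delta$, run isotonic FST with tolerance $\epsilon-C\Delta$. With probability at least $1-\delta$ the result has $V(\hat q)\le\epsilon$, and by Proposition 1 its risk bound grows by only $2C\Delta$. The same applies to plug-in FST under MSP.
3. **The value of labels.** With labels, the minimax error changes regime at $\kappa=\eta^3$. Below this level, labels reduce the contribution of the base score from $\sqrt{\kappa/\eta}$ to $\kappa/\eta^2$. At every level, they make the fairness bound independent of $\kappa$.

### 5.4 Proofs of the Upper Bounds

From here through Appendix A.2, $\nu$, $\ell_a$, and $\tau_a$ are the fitted quantities of Section 4. Let
$$L(q)=P\ell_A(Y,q),\qquad L_n(q)=P_n\ell_A(Y,q).$$
The first lemma is deterministic and reduces the gap to a regret for $L$.

**Lemma 6.** *Suppose that $d\le1/2$ and $|(\hat P-P)(f\mathbf 1_c)|\le d\,p_c$ for all cells $c$ and $f\in\{1,q_0\}$. If $\|\hat q-q_0\|_\infty\le\gamma$, then*
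$$\sum_cp_c|\nu_c|\le8,\qquad V(\hat q)\le\epsilon+4d+2\gamma,\qquad\mathrm{Gap}\le L(\hat q)-\min L+24d+4\gamma.$$

Let $\beta_a=\nu_{a,1}-\nu_{a,0}$. Under GEO, the first conclusion gives $|\beta_a|\le8/\eta$ and
$$\mathbb E\,|\beta_A||r-\hat r|\le\sum_{a,y}|\nu_{a,y}|\,\xi p_{a,y}\le8\xi.$$
Taking expectations in Lemma 2(b) with $u=r$ and $u'=\hat r$ then yields
$$L(\tau_A(\hat r))-\min L\le\begin{cases}\kappa&\text{(MSP)},\\ \min\{9\kappa/\eta^2,\ \kappa+8\xi\}&\text{(GEO)}.\end{cases}\tag{7}$$

Call a score *monotone* if within each group it is a nondecreasing or nonincreasing function of $\hat r$. By Lemma 2(a), $q_0$ is monotone for both procedures. Uniform convergence over monotone scores therefore suffices.

**Lemma 7.** *Under Assumptions 1–3, each of the following holds with probability at least $1-\delta$.*

*(a) For all cells $c$ and monotone $q$, we have $|(P_n-P)(q\mathbf 1_c)|\le C\Delta p_c$. Under GEO, we also have $|(P_n-P)\psi|\le C\Delta$ for every $\psi=H(Y,q)$ such that $q$ is monotone, $\Delta\le q\le1-\Delta$, and $\min\{Pe^\psi,P_ne^\psi\}\le20$.*

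*(b) Under GEO with $s=\hat r$ and $\xi\le1/4$, we have $|(\hat P-P)(q\mathbf 1_c)|\le(\xi+C\Delta)p_c$ for all cells $c$ and monotone $q$.*

**Proof of Theorem 3.** Under MSP, $\hat P$ and $P_n$ agree on functions of $X$, so Lemma 6 applies with $d=C\Delta$ by Lemma 7(a). Under GEO it applies with $d=\xi+C\Delta$ by Lemma 7(b). Take $\gamma=0$ and use (7). ∎

For Theorem 4 we need the following properties of isotonic regression. Let $\tau_a^\Delta$ be $\tau_a$ clipped to $[\Delta,1-\Delta]$.

**Lemma 8.** *For any law of $(U,Y)$ on $[0,1]\times\{0,1\}$, some nondecreasing $h:[0,1]\to[0,1]$ minimizes $\mathbb E(Y-h(U))^2$ among such functions. For any minimizer, $S=h(U)$ satisfies $\mathbb E[Y\mid S]=S$. Moreover, for all real $\nu_0,\nu_1$ and all nondecreasing $h':[0,1]\to[0,1]$,*
$$\mathbb E\,\ell(Y,\tau^\Delta(S))\le\mathbb E\,\ell(Y,\tau^\Delta(h'(U))).$$

**Proof of Theorem 4.** Work on the event of Lemma 7(a). Apply Lemma 8 to $P_n$ within each group. It shows that $\hat P(f\mathbf 1_c)=P_n(f\mathbf 1_c)$ for every function $f$ of $(A,s)$, in particular for $f\in\{1,q_0\}$. Lemma 6 therefore applies with $d=C\Delta$ and $\gamma=\Delta$. This proves the fairness bound.

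Let $\bar s$ be the group-wise isotonic regression of $Y$ on $\hat r$ under $P$. Put $\bar q=\tau_A^\Delta(\bar s)$, and recall that $\hat q=\tau^\Delta_A(s)$. Both scores are monotone. Clipping at most doubles $1/t$ and $1/(1-t)$, so Lemma 2(c) and continuity give, for all $u\in[0,1]$,
$$\frac u{\tau_a^\Delta(u)}+\frac{1-u}{1-\tau_a^\Delta(u)}\le4+2(1-u)|\nu_{a,0}|+2u|\nu_{a,1}|.$$
Within groups, $\bar s$ is calibrated under $P$ and $s$ is calibrated under $P_n$. Also, $\sum_c\hat P(c)|\nu_c|\le2\|\hat\lambda\|_1\le4$ by (2). Hence
$$Pe^{H(Y,\bar q)}\le4+2\sum_cp_c|\nu_c|\le20,\qquad P_ne^{H(Y,\hat q)}\le12.$$
Lemma 7(a) now controls the cross-entropy part of $L_n-L$ at both scores. Together with $\sum_cp_c|\nu_c|\le8$, it also controls the linear part. Thus $|L_n(q)-L(q)|\le C\Delta$ for $q\in\{\hat q,\bar q\}$.

Lemma 8 under $P_n$ gives $L_n(\hat q)\le L_n(\bar q)$. Lemma 8 under $P$, with the sample fixed and $h'$ the identity, gives $L(\bar q)\le L(\tau^\Delta_A(\hat r))$. Finally, clipping raises $L$ by at most $-\log(1-\Delta)+8\Delta\le10\Delta$. Altogether,
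$$L(\hat q)\le L(\tau_A(\hat r))+C\Delta.$$
The bound on the gap follows from (7) and Lemma 6. The last claim follows from (5) and (6). ∎

## 6 Conclusion

We have given finite-sample guarantees for fair score transformation that do not depend on the tolerance. Under GEO, one isotonic regression step makes the method minimax optimal.

The results have limitations. Like the theorems of Wei et al., they concern binary outcomes and a protected attribute known at test time. The constant $C$ is not optimized, and we have not evaluated the isotonic variant empirically. Theorem 5 concerns GEO only, and we do not claim that $\Delta$ is the optimal sampling term under MSP. Determining that term, and allowing estimated attributes, are directions for future work.

## Appendix A. Proofs

### A.1 Proofs for Section 3 and Equation (5)

**Proof of Proposition 1.** The main step is to show that
$$\mathrm{OPT}(0)\le\mathrm{OPT}(v)+2v+o(v)\qquad\text{as }v\downarrow0.\tag{8}$$
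Let $q$ be optimal at a small tolerance $v>0$. We construct $q'$ with $V(q')=0$ and bound $R(q')-R(q)$.

*MSP.* Let $m=\mathbb Eq$ and $m_a=\mathbb E[q\mid A=a]$. After replacing $(q,Y)$ by $(1-q,1-Y)$ if necessary, $m\ge1/2$. Put $q'=q\,(m-v)/m_A$. Then $q'\le q$ and $V(q')=0$. The loss increases only when $Y=1$, so Jensen's inequality gives
$$R(q')-R(q)\le\sum_ap_a\log\frac{m_a}{m-v}\le\log\frac m{m-v}\le-\log(1-2v).$$

*GEO.* Let $\pi_y=P(Y=y)$, $m_y=\mathbb E[q\mid Y=y]$, and $m_{a,y}=\mathbb E[q\mid A=a,Y=y]$. Suppose that $q'=\theta q+z$ on an event $B$, where $\theta,z\ge0$ and $\theta+z\le1$. The function $t\mapsto\log\frac t{\theta t+z}$ is concave, so
$$\mathbb E\Big[\log\frac q{q'}\Bigm|B\Big]\le\log\frac{\mathbb E[q\mid B]}{\mathbb E[q'\mid B]}.\tag{9}$$
The same holds for $1-q$ and $1-q'=\theta(1-q)+(1-\theta-z)$.

First compare $q$ with the feasible score $(1-z)q+z$. Optimality and (9) give
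$$0\le\pi_1\log\frac{m_1}{(1-z)m_1+z}-\pi_0\log(1-z).$$
Differentiating at $z=0$ shows that $m_1\ge\pi_1$. Symmetrically, $1-m_0\ge\pi_0$.

If $m_1-m_0\le2v$, take the constant $q'=\pi_1$. By (9) and $\log t\le t-1$,
$$R(q')-R(q)\le\pi_1\log\frac{m_1}{\pi_1}+\pi_0\log\frac{1-m_0}{\pi_0}\le m_1-m_0\le2v.$$

Otherwise let $t_0=m_0+v$ and $t_1=m_1-v$, so that $m_{a,0}\le t_0<t_1\le m_{a,1}$. In group $a$ put $q'=\theta_aq+z_a$, where
$$\theta_a=\frac{t_1-t_0}{m_{a,1}-m_{a,0}}\in(0,1],\qquad z_a=t_0-\theta_am_{a,0}\ge0.$$
We have $1-\theta_a-z_a=1-t_1-\theta_a(1-m_{a,1})\ge0$. The mean of $q'$ in cell $(a,y)$ is $t_y$, so $V(q')=0$. Apply (9) in each cell, and then Jensen's inequality over $a$:
$$R(q')-R(q)\le\pi_1\log\frac{m_1}{m_1-v}+\pi_0\log\frac{1-m_0}{1-m_0-v}\le-\sum_y\pi_y\log\Big(1-\frac v{\pi_y}\Big)=2v+o(v).$$
This proves (8).

*Conclusion.* The function $\mathrm{OPT}$ is finite, convex, and nonincreasing. By (8), all its chord slopes lie in $[-2,0]$.

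Let $\lambda$ minimize $J$ at $\epsilon>0$. Every $q$ with $V(q)=0$ satisfies
$$R(q)=R(q)+\lambda^TF(q)\ge\epsilon\|\lambda\|_1-J(\lambda).$$
By (4), $\epsilon\|\lambda\|_1\le\mathrm{OPT}(0)-\mathrm{OPT}(\epsilon)\le2\epsilon$. By continuity, any limit point of these minimizers as $\epsilon\downarrow0$ minimizes $J$ at $\epsilon=0$.

*Sharpness.* For MSP, let $Y=A$ be a fair coin. For GEO, let $Y$ and $A$ be independent fair coins, with $X$ revealing $Y$ in one group and constant in the other. For small $\epsilon$, Jensen's inequality shows that $\mathrm{OPT}(\epsilon)$ equals $\log2-\log(1+2\epsilon)$ and $\log2-\frac12\log(1+4\epsilon)$ respectively, attained by scores symmetric about $1/2$. Both functions have slope $-2$ at zero. Weak duality gives $\mathrm{OPT}(\epsilon+t)\ge\mathrm{OPT}(\epsilon)-t\|\lambda\|_1$ for $t>0$, so $\|\lambda\|_1\to2$ as $\epsilon\downarrow0$. ∎

**Proof of Lemma 2.** (a) Fix $t\in(0,1)$. By strict convexity, $\tau(u)>t$ if and only if $\partial_t\ell(u,t)<0$. This derivative is affine in $u$. Thus $\{\tau>t\}$ and $\{\tau\le t\}$ are intervals for every such $t$, which forces $\tau$ to be monotone.

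(b) If $u'\in\{0,1\}$, then either $u=u'$ or $D(u\Vert u')=\infty$. So assume $0<u'<1$. For $0<z<1$, the point $t=\tau(z)$ lies in $(0,1)$ and solves
$$\frac zt-\frac{1-z}{1-t}=\nu_0+\beta z.\tag{10}$$
The function $\varphi(z)=-\ell(z,\tau(z))$ is continuous on $[0,1]$ and smooth inside, with $\varphi'(z)=\log\frac t{1-t}-\beta t$. Implicit differentiation of (10) gives
$$\varphi''(z)=\frac{\big(\frac1{t(1-t)}-\beta\big)^2}{\frac z{t^2}+\frac{1-z}{(1-t)^2}}=\frac{(1-\beta t(1-t))^2}{z(1-z)+(z-t)^2}\le\frac{(1+|\beta|/4)^2}{z(1-z)}.$$
Since $\ell$ is affine in its first argument,
$$\ell(u,\tau(u'))-\ell(u,\tau(u))=\varphi(u)-\varphi(u')-(u-u')\varphi'(u')=\int_{u'}^u(u-z)\varphi''(z)\,dz.$$
The first bound follows from the identity
$$D(u\Vert u')=\int_{u'}^u\frac{u-z}{z(1-z)}\,dz.\tag{11}$$

For the second bound, apply the first to $\tilde\ell(z,t)=H(z,t)+\mu(u')t$. This loss has $\beta=0$ and the same minimizer at $z=u'$. We obtain $\tilde\ell(u,\tau(u'))-\tilde\ell(u,\tau(u))\le D(u\Vert u')$. It remains to note that $\ell(u,t)-\tilde\ell(u,t)=\beta(u-u')t$.

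(c) With $t=\tau(u)$, equation (10) gives $u/t=1+\mu(u)(1-t)$ and $(1-u)/(1-t)=1-\mu(u)t$. Add the two. ∎

**Proof of (5).** The first bound is immediate. By (11), $D(u\Vert u')\ge(u-u')^2/(2\max\{u,u'\})$, and the same holds with $\max\{1-u,1-u'\}$ in the denominator. Let $w=\mathbb E[|r-\hat r|\mathbf 1_{A=a}]$. The Cauchy–Schwarz inequality gives $w^2\le2\kappa(p_{a,y}+w)$ for each $y$. Hence $w\le\sqrt{2\kappa p_{a,y}}+2\kappa$. ∎

### A.2 Proofs for Section 5.4

**Proof of Lemma 6.** Parents are disjoint unions of cells, so the hypothesis holds for them too. Let $B$ be a cell or a parent. Then $|P(B)/\hat P(B)-1|\le2d\le1$. By (2), applied under $\hat P$,
$$\sum_cp_c|\nu_c|\le\sum_c|\hat\lambda_c|\Big(\frac{P(c)}{\hat P(c)}+\frac{P(\bar c)}{\hat P(\bar c)}\Big)\le8.$$
For every score $q$,
$$L(q)-R(q)=\sum_c\hat\lambda_c\Big(\frac{P(c)}{\hat P(c)}\mathbb E[q\mid c]-\frac{P(\bar c)}{\hat P(\bar c)}\mathbb E[q\mid\bar c]\Big),$$
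and the right side is within $8d$ of $\hat\lambda^TF(q)$.

Let $m$ and $\hat m$ be the means of $q_0$ given $B$ under $P$ and $\hat P$. Then
$$P(B)(\hat m-m)=(\hat P-P)(q_0\mathbf 1_B)-\hat m\,(\hat P-P)(B),$$
so $|\hat m-m|\le2d$. Consequently $F_c(\hat q)$ is within $4d+2\gamma$ of the value of $F_c(q_0)$ under $\hat P$. Applying (4) to $\hat P$ gives the bound on $V(\hat q)$, and also
$$\epsilon\|\hat\lambda\|_1\le\hat\lambda^TF(\hat q)+8d+4\gamma.$$
Therefore
$$\mathrm{Gap}\le R(\hat q)+\hat\lambda^TF(\hat q)-\min_q\{R(q)+\hat\lambda^TF(q)\}+8d+4\gamma\le L(\hat q)-\min L+24d+4\gamma.\qquad∎$$

**Proof of Lemma 7.** Let $G_n$ be the empirical distribution function of $n$ independent uniform variables. For $0<t_0\le1$ and $z>0$,
$$\Pr\Big(\sup_{t\le t_0}|G_n(t)-t|>2\sqrt{2t_0z/n}+z/n\Big)\le2e^{-z}.\tag{12}$$
For $t_0>1/2$, this follows from the inequality $\Pr(\sup_t|G_n(t)-t|>w)\le2e^{-2nw^2}$ of Massart (1990). For $t_0\le1/2$, we use the fact that $(G_n(t)-t)/(1-t)$ is a martingale (Shorack and Wellner, 1986). Apply Doob's inequality to its exponentials, with Bernstein's moment generating function bound at $t_0$. With probability at least $1-2e^{-z}$, the martingale then stays below $(\sqrt{2t_0z/n}+z/(3n))/(1-t_0)$ in absolute value on $[0,t_0]$. This implies (12).

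A *ray* in cell $c$ is a set $c\cap\{\hat r\in I\}$, where $I$ is a half-line. The rays form at most $4K$ nested families, one for each cell and direction. By the quantile transform, (12) bounds $|P_n(B)-P(B)|$ uniformly over the rays $B$ of one family that have $P(B)\le t_0$.

(a) Apply (12) to every family with $t_0=2^{-j}p_c$ and $z=\log(16K/\delta)+j$, for $0\le j\le\lceil\log_2(1/\Delta)\rceil$. The total failure probability is below $\delta$.

For a ray $B$ in $c$, put $u=P(B)/p_c$ and $u_n=P_n(B)/p_c$. Take the largest admissible $j$ with $u\le2^{-j}$. Then $\Delta/2\le2^{-j}\le2(u+\Delta)$, and
$$|u_n-u|\le C\big(\Delta2^{-j/2}\sqrt{1+j}+\Delta^2(1+j)\big)\le C\Delta2^{-j/4}\le C\Delta(u+\Delta)^{1/4}.$$
In particular $|u_n-u|\le C\Delta$, so $u+\Delta\le C(u_n+\Delta)$. Thus, for both $Q=P$ and $Q=P_n$,
$$|P_n(B)-P(B)|\le C\Delta p_c\big(Q(B)/p_c+\Delta\big)^{1/4}.\tag{13}$$

If $q$ is monotone, then $q\mathbf 1_c=\int_0^1\mathbf 1_{c\cap\{q>t\}}\,dt$ is an average of indicators of rays. This proves the first claim.

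Under GEO the sets $c\cap\{\psi>t\}$ are also rays, and $0\le\psi\le\log(1/\Delta)$. Choose $Q$ with $Qe^\psi\le20$, so that $Q(\psi>t)\le20e^{-t}$. Sum (13) over cells, using Jensen's inequality with weights $p_c$, and integrate over $t$:
$$|(P_n-P)\psi|\le C\Delta\int_0^{\log(1/\Delta)}(20e^{-t}+\Delta)^{1/4}\,dt\le C\Delta.$$

(b) Let $P'$ be the law with $X\sim P_X$ and $Y\mid X\sim\mathrm{Bernoulli}(\hat r(X))$. For every score $q$ we have $|(P'-P)(q\mathbf 1_c)|\le\xi p_c$. In particular, $P'(c)\le2p_c$.

Give the $X_i$ independent auxiliary labels from this conditional law, and let $P'_n$ be the resulting empirical law. Let $T$ be the supremum of $|P'_n(B)-P'(B)|$ over one family of rays in $c$. For $k=\log(4K/\delta)$, integrating (12) gives
$$(\mathbb ET^k)^{1/k}\le C\big(\sqrt{p_ck/n}+k/n\big)\le C\Delta p_c.$$
Since $\hat P(B)=\mathbb E[P'_n(B)\mid X_1,\dots,X_n]$, Jensen's inequality gives the same moment bound with $\hat P$ in place of $P'_n$. By Markov's inequality, the corresponding supremum exceeds $eC\Delta p_c$ with probability at most $\delta/(4K)$. Take a union bound over families and average over rays as in (a). ∎

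**Proof of Lemma 8.** A minimizer exists by Helly's selection theorem and dominated convergence. Clipping to $[0,1]$ cannot increase squared error, so $h$ is optimal among all bounded nondecreasing functions.

If $f$ is Lipschitz, then $h\pm t\,f\circ h$ is nondecreasing for small $t$. Hence $\mathbb E[(Y-S)f(S)]=0$ for all such $f$, which means that $\mathbb E[Y\mid S]=S$. Perturbing to $h+tf$ with $t>0$ shows that $\mathbb E[(Y-S)f(U)]\le0$ for every bounded nondecreasing $f$.

By convexity, $\tau^\Delta(u)$ minimizes $\ell(u,\cdot)$ on $[\Delta,1-\Delta]$. Put $k(u)=\ell(0,\tau^\Delta(u))-\ell(1,\tau^\Delta(u))$. Adding the optimality inequalities at $u$ and $u'$ gives $(u-u')(k(u)-k(u'))\ge0$. So $k$ is bounded and nondecreasing. With $S'=h'(U)$,
$$\mathbb E\,\ell(Y,\tau^\Delta(S'))=\mathbb E\,\ell(S,\tau^\Delta(S'))-\mathbb E[(Y-S)k(S')]\ge\mathbb E\,\ell(S,\tau^\Delta(S))=\mathbb E\,\ell(Y,\tau^\Delta(S)).\qquad∎$$

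### A.3 Proof of Theorem 5

We give a separate construction for each of the three terms. The last two are needed only when $\kappa>0$.

#### A.3.1 Common Construction

Let $Y$ be a fair coin independent of $A$. There are $N\le K/2$ *test groups*, each of probability $2\eta$. The remaining *revealing groups* share the probability $\omega=1-2N\eta\ge1/2$ equally. In a revealing group, $X$ determines $Y$ and $\hat r=r$. All cells have probability at least $\eta$, because $2K\eta\le1$.

In test group $a$, the features determine a signal $Z$ with parameter $\rho_a\in[0,1/2]$. We use two kinds of signal.

- *Erasure:* independently of $Y$, the signal equals $Y$ with probability $\rho_a$ and is erased otherwise.
- *Flip:* $Z$ is a fair coin and $P(Y=Z\mid X)=(1+\rho_a)/2$.

For a score $q$, the *separation* of group $a$ is $\mathbb E[q\mid a,Y=1]-\mathbb E[q\mid a,Y=0]$. In a test group it equals $\rho_ab_a$, where
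$$b_a=\mathbb E[q\mid a,Z=1]-\mathbb E[q\mid a,Z=0]\in[-1,1].$$
Let $b$ be the average of the $b_a$, and $g$ the average separation of the revealing groups. The overall separation is $\bar g=\omega g+2\eta\sum_a\rho_ab_a$.

For a test group, $F_{a,0}-F_{a,1}=\bar g-\rho_ab_a$. Hence
$$2V(q)\ge\bar g-\rho_ab_a,\qquad\text{and if all }\rho_a=\rho,\quad 2V(q)\ge\omega(g-\rho b).\tag{14}$$

The *symmetric score* with parameters $(b,g)$ equals $(1\pm g)/2$ according to $Y$ in revealing groups. In test groups it equals $(1\pm b)/2$ according to $Z$, and $1/2$ on erasures. If all $\rho_a=\rho$, it has $V=\omega|g-\rho b|/2$. With $\epsilon'=2\epsilon/\omega\le1/8$, the symmetric score $(b,\rho b+\epsilon')$ is therefore feasible.

For flip signals with a common $\rho$, Jensen's inequality gives
$$R(q)\ge\Phi_\rho(b,g):=(1-\omega)H\Big(\frac{1+\rho}2,\frac{1+b}2\Big)-\omega\log\frac{1+g}2,\tag{15}$$
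with equality for symmetric scores.

#### A.3.2 The Sampling Term

Take $N=\lfloor K/2\rfloor$, with $X=(a,Z)$ and an erasure signal in each test group. Let $\theta=\Delta/4$ and $v=\theta/13=\Delta/52$. Under $P_0$, all $\rho_a=1/2$. Under $P_j$, the parameter of test group $j$ is lowered to $1/2-\theta$. These laws share the same $r$, and we set $\hat r=r$.

We claim that $\mathrm{Err}(q)\le v$ under $P_0$ implies $\mathrm{Err}(q)>v$ under every $P_j$. Under $P_0$, Jensen's inequality gives
$$R(q)\ge\log2-\omega\log(1+g)-\tfrac{1-\omega}2\log(1+b).$$
Equality holds for the feasible symmetric score $(1,g^*)$, where $g^*=1/2+\epsilon'$.

Put $D_1=\omega(g^*-g)$ and $D_2=(1-\omega)(1-b)/2$. By (14) and $b\le1$, we have $D_1\ge-2v$. Concavity of the logarithm then gives
$$v\ge\frac{D_1}{1+g^*}+\frac{D_2}2\ge\frac{D_1+D_2}2-v.$$
Hence $\bar g=1/2+2\epsilon-D_1-D_2\ge1/2+2\epsilon-4v$.

On passing to $P_j$, the value of $\bar g$ falls by at most $2\eta\theta\le\theta/2$, and $\rho_jb_j\le1/2-\theta$. By (14),
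$$2V(q)\ge2\epsilon-4v+\theta/2>2\epsilon+2v.$$
This proves the claim.

We finish with the standard second moment argument for mixtures. Let $\Lambda$ be the likelihood ratio of $N^{-1}\sum_jP_j^{\otimes n}$ with respect to $P_0^{\otimes n}$. The one-sample ratios $l_j$ satisfy $P_0l_j^2=1+8\eta\theta^2$, and $P_0l_jl_k=1$ for $j\ne k$. Since $N\ge K/3$,
$$\mathbb E_0\Lambda^2\le1+e^{8n\eta\theta^2}/N\le1+3/\sqrt{K\delta}.$$

Suppose that a procedure has error at most $v$ with probability at least $1-\delta$ under each of these laws. Consider the event that its output has error above $v$ for $P_0$. This event has probability at most $\delta$ under $P_0$. By the claim, it has probability at least $1-\delta$ under the mixture. The Cauchy–Schwarz inequality gives
$$0.81\le(1-\delta)^2\le\delta\,\mathbb E_0\Lambda^2\le\delta+3\sqrt{\delta/K}<0.78,$$
a contradiction.

#### A.3.3 The Term $\Gamma$

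Take $N=1$ and a flip signal with $\rho=\frac12\sqrt{\kappa/\eta}$. In the test group, let the feature be uniform on $[0,1]$. Split this interval into $M$ pairs of equal subintervals. A sign $\zeta_k$ specifies which member of pair $k$ has $Z=1$, and the other member has $Z=0$. Set $\hat r=1/2$ in this group. For every sign vector, $\mathbb E\,D(r\Vert\hat r)\le2\eta\rho^2\le\kappa$.

Let $R_0=\log2-\omega\log(1+\epsilon')$. For $0\le t\le1/2$ we have
$$H\big(\tfrac{1+\rho}2,\tfrac{1+t}2\big)\le\log2+t^2,\qquad\log(1+\epsilon'+\rho t)\ge\log(1+\epsilon')+\rho t/2.$$
Choosing $t=\min\{1/2,\rho/(16\eta)\}$ gives
$$\mathrm{OPT}(\epsilon)\le\Phi_\rho(t,\rho t+\epsilon')\le R_0+2\eta t^2-\frac{\rho t}4\le R_0-\frac{\rho t}8\le R_0-\frac\Gamma{512}.\tag{16}$$

Now draw the signs independently and uniformly. The output of the procedure has $b=M^{-1}\sum_k\zeta_kd_k$, where $d_k\in[-1,1]$ is the difference of its averages over the two members of pair $k$. Given the sample and the internal randomness, the $d_k$ are fixed. The signs of the pairs containing no sample point remain independent and uniform. Thus $\mathbb E|b|\le n/M+M^{-1/2}$. For some sign vector, it follows that $|b|\le2(n/M+M^{-1/2})$ with probability at least $1/2$.

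Let $v=\Gamma/1600$. On this event, either $V(\hat q)>\epsilon+v$, or (14) gives $g\le\rho b+\epsilon'+2v/\omega$. In the second case, (15) gives $R(\hat q)\ge R_0-2v-o(1)$ as $M\to\infty$. Since $3v<\Gamma/512$, inequality (16) shows that $R(\hat q)-\mathrm{OPT}(\epsilon)>v$ for large $M$. In both cases $\mathrm{Err}(\hat q)>v$.

#### A.3.4 Procedures Without Labels

Take $N=1$, with $X=(a,Z)$ and a flip signal in the test group. Let $\theta=\frac14\sqrt{\kappa/\eta}$ and $v=\theta/250\le10^{-3}$. Let $\rho=1/2$ under $P_0$ and $\rho=1/2-\theta$ under $P_1$. In both cases, let $\hat r$ be the conditional probability of $Y=1$ under $P_0$. Under $P_1$,
$$\mathbb E\,D(r\Vert\hat r)\le2\eta\,\frac{(\theta/2)^2}{3/16}\le\kappa.$$

Suppose that $\mathrm{Err}(q)\le v$ under $P_0$. By Jensen's inequality and $\omega\ge1/2$,
$$-\log\frac{1+\bar g}2\le R(q)\le\Phi_{1/2}(\tfrac12,\tfrac14)+v\le0.518.$$
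Hence $\bar g\ge0.19$, and (14) gives $b\ge2(\bar g-2\epsilon-2v)\ge1/4$.

Next compare $q$ with the feasible symmetric score $(b,g')$, where $g'=b/2+\epsilon'$. If $g<g'$, then (15) gives
$$v\ge\omega\log\frac{1+g'}{1+g}\ge\frac{\omega(g'-g)}2.$$
In every case, therefore, $\omega(g-b/2)\ge2\epsilon-2v$. Under $P_1$, inequality (14) now yields
$$2V(q)\ge2\epsilon-2v+\omega\theta b\ge2\epsilon-2v+\theta/8>2\epsilon+2v.$$

So no score has error at most $v$ under both laws. The base score and the distribution of the unlabeled sample are the same under the two. Under one of them, the procedure has error above $v=\sqrt{\kappa/\eta}/1000$ with probability at least $1/2$. ∎
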